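# SOLO: Multi-task Bayesian Optimization using One Offline Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for Multi-task Bayesian Optimization (MBO) pretrain a feature map on auxiliary functions and then optimize the target in the learned feature space. Existing theory for general feature maps either assumes that pretraining has succeeded or needs many auxiliary tasks. We show that one scalar task is enough. Let the tasks share an $m$-dimensional feature map from a class $\mathcal H$ of arbitrary measurable maps with well-spread outputs, and let the auxiliary task be a Matérn Gaussian Process (GP) on these features. From $N$ noisy evaluations, maximum marginal likelihood finds features that determine the true ones with squared error $O(\log|\mathcal H|/\gamma_N)$, where $\gamma_N$ is the information gain of the GP. For differentiable GPs this rate is minimax optimal up to logarithms. The learned features also converge to an isometric copy of the true ones. With polynomially many offline evaluations, our algorithm SOLO has regret $\tilde O(\sqrt T)$ on every target with a quadratic peak. If $\gamma_N$ is instead slightly below $\log|\mathcal H|$, every algorithm can be forced to have regret $\Omega(T^{(m-1)/(m+1)})$.

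## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a function that is expensive to evaluate. Logs of related, cheaper functions are often available, such as short training runs or coarse circuit simulations. Multi-task BO uses these logs to save evaluations of the target (Swersky et al. 2013). A scalable approach is to pretrain a feature map on the logs and model the target on top of it (Perrone et al. 2018; Wistuba and Grabocka 2021).

JUMBO (Hakhamaneshi et al. 2021) follows this approach and comes with a regret bound. The bound assumes that the target is exactly a GP sample composed with the pretrained network. This leaves open when pretraining produces such features, and how much offline data it needs.

Transfer learning theory addresses that question through *task diversity*. With linear heads, diversity requires at least as many tasks as features (Tripuraneni et al. 2020; Du et al. 2021). With nonlinear heads it can require exponentially many (Xu and Tewari 2021). Practice is far from either regime: the JUMBO experiments pretrain 4 features on one task, and 32 features on three.

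We prove that a single task with a GP head reveals the whole representation. The input space needs no geometry, and the candidate feature maps may be discontinuous and many-to-one. For Matérn heads, the error is governed by the ratio

$$\frac{\log|\mathcal H|}{\text{information gain of the auxiliary data}}.$$

Thus the quantity that makes a GP hard to optimize also measures how well it teaches features, and rougher auxiliary tasks are better teachers. We prove this rate (Theorem 1), show that the geometry of the feature space is recovered too (Theorem 2), and derive an end-to-end regret bound (Theorem 3). Lower bounds show that the same ratio limits both feature recovery and regret (Theorem 4).

## 2 Background

The input space $\chi$ is any standard Borel space, with a distribution $\rho$ from which unlabeled inputs $X$ can be drawn. Features are normalized to lie on the unit sphere $\mathcal Z\subset\mathbb R^{m+1}$, with $m\ge3$. We write $\omega$ for the uniform distribution on $\mathcal Z$, $|\cdot|$ for the Euclidean norm and $d$ for geodesic distance. Every function evaluation carries independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

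### 2.1 Gaussian Processes on the Feature Space

Let $\kappa$ be a continuous, rotation-invariant kernel on $\mathcal Z$ with $\kappa(z,z)\le1$. Its integral operator $\mathcal K$ on $L^2(\omega)$ has eigenvalue $\mu_\ell$ on the spherical harmonics of degree $\ell$. These form a space of dimension $n_\ell\asymp(1+\ell)^{m-1}$.

We call $\kappa$ *Matérn* with smoothness $\nu>0$ if $\mu_\ell\asymp(1+\ell)^{-2\nu-m}$. The usual Matérn kernel on $\mathbb R^{m+1}$, restricted to $\mathcal Z$, has this property (Narcowich et al. 2007). For such kernels we set

$$\gamma_N=N^{m/(2\nu+m)}.$$

This is the familiar growth rate of the maximum information gain (Srinivas et al. 2010; Vakili et al. 2021). Our proofs use only the explicit formula.

### 2.2 Multi-task Bayesian Optimization (MBO)

We have $K\ge1$ offline datasets. Dataset $\mathcal D^{(k)}$ holds $N\ge2$ noisy evaluations of an auxiliary function $f_k$. All offline inputs are drawn independently from $\rho$.

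The target is $f=g\circ h^*$. The feature map $h^*$ is an unknown member of a known finite class $\mathcal H$ of measurable maps $\chi\to\mathcal Z$, and the head $g$ is unknown. An algorithm queries $f$ at $x_1,\dots,x_T$ and has regret

$$R_T=\sum_{t=1}^T\big(\max g-f(x_t)\big).$$

## 3 MBO from One Task via SOLO

Our algorithm, **S**ingle **O**ffline task **L**atent **O**ptimization (SOLO), pretrains once and then searches in the learned feature space. Both stages use standard components. Our contribution is their analysis.

### 3.1 Regression Model

Each $h\in\mathcal H$ defines a kernel $\kappa_h(x,x')=\kappa(h(x),h(x'))$. Let $p_h(\mathcal D)$ be the marginal likelihood of a dataset under $\mathcal{GP}(0,\kappa_h)$ with noise variance $\sigma^2$. We pretrain by

$$\hat h\in\operatorname*{argmax}_{h\in\mathcal H}\ \sum_{k=1}^K\log p_h(\mathcal D^{(k)}).\tag{1}$$

This is the objective of deep kernel learning (Calandra et al. 2016; Wilson et al. 2016). JUMBO instead pretrains with linear heads and squared loss.

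### 3.2 Acquisition Procedure

Project the dyadic subdivisions of the faces of a cube radially onto $\mathcal Z$. This gives nested partitions whose level-$j$ cells have diameter $O(2^{-j})$ and measure of order $2^{-jm}$. To *query a cell* $S$, draw $X\sim\rho$ until $\hat h(X)\in S$, and evaluate $f$ there.

> **Algorithm 1: SOLO**
>
> **Input:** offline data, horizon $T$, resolution $\tau$, confidence $\delta$, constants $C_1,C_2$.
>
> 1. Compute $\hat h$ by (1). Set $\iota=\log(2T/\delta)$ and activate all level-0 cells.
> 2. For $j=0,1,\dots$, as long as $4^{-j}\ge\max\{\tau,\sqrt{\iota/T}\}$:
>    - Query each active level-$j$ cell $\lceil C_1\iota\,16^j\rceil$ times.
>    - Keep the cells whose average is within $C_24^{-j}$ of the best, and activate their children.
> 3. Spend the remaining budget on one cell kept in the last phase, or on any cell if there was no phase.
>
> Stop as soon as $T$ queries have been made.

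### 3.3 Theoretical Analysis

**Assumption 1.** $f_k=g_k\circ h^*$, where $g_1,\dots,g_K$ are independent samples of $\mathcal{GP}(0,\kappa)$.

**Assumption 2.** For each $h\in\mathcal H$, the law of $h(X)$ has a density in $[1/B,B]$ with respect to $\omega$.

Assumption 2 involves no labels, so candidates that violate it can be discarded in advance. Below, $c$ and $C$ are positive constants depending only on $m,\kappa,\sigma,B$, unless stated otherwise. They do not depend on $\chi$. For $\delta\in(0,1/4)$, put

$$L=\frac{\log(|\mathcal H|/\delta)}{K}.$$

**Theorem 1 (Sufficient features, for any kernel).** *Let $\ell_N\ge1$ be an integer with $\mu_\ell\ge1/N$ for all $1\le\ell\le\ell_N$. Suppose that Assumption 1 holds and that $h^*$ satisfies Assumption 2. With probability at least $1-\delta$, there is a measurable $\psi:\mathcal Z\to\mathbb R^{m+1}$ with*

$$\mathbb E\,|h^*(X)-\psi(\hat h(X))|^2\le C\,L/\ell_N^{\,m},$$

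*where $C$ depends only on $m,\sigma,B$. For a Matérn kernel, the bound is $O(L/\gamma_N)$.*

The error tends to zero with $K=1$ whenever all $\mu_\ell$ are positive. This includes the squared exponential kernel, for which one can take $\ell_N\asymp\log N/\log\log N$.

A merely measurable $\psi$ cannot be exploited with a few online queries. The next theorem makes it regular. Define

$$\varepsilon=\frac{L+L^{m/(m-1)}}{\gamma_N},\qquad \beta=\frac{m\nu}{4(m+\nu)(m+4\nu)}.$$

**Theorem 2 (Recovery of the geometry).** *Let $\kappa$ be Matérn, and let Assumptions 1 and 2 hold. With probability at least $1-\delta$, both of the following hold.*

*(a) There is a $C$-Lipschitz map $\psi:\mathcal Z\to\mathbb R^{m+1}$ with $\mathbb E|h^*(X)-\psi(\hat h(X))|^2\le C\varepsilon$.*

*(b) There is an orthogonal matrix $U$ with $\mathbb E|h^*(X)-U\hat h(X)|^2\le C\varepsilon'$. Here $\varepsilon'=\varepsilon$ if $B=1$, and $\varepsilon'=\varepsilon^\beta$ otherwise.*

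The idea is as follows. The offline data resolve the auxiliary head at scale $\gamma_N^{-1/m}$, which divides $\mathcal Z$ into about $\gamma_N$ cells. Each cell carries its own random detail. A candidate that misplaces a cell pays a constant in log-likelihood, so only candidates with $O(L)$ misplaced cells can win. By isoperimetry, $O(L)$ cells can separate only $O(L^{m/(m-1)})$ others from the rest. Local agreement therefore becomes global.

We say that $g$ has a *quadratic peak* at $z^*$ if, for all $z$,

$$C_g^{-1}|z-z^*|^2\le g(z^*)-g(z)\le C_g|z-z^*|^2.$$

Every $C^2$ function with a unique, nondegenerate maximum has one.

**Theorem 3 (Regret).** *In the setting of Theorem 2, let $g$ have a quadratic peak, and set $\tau=\varepsilon^{2/(m+2)}$. For suitable $C_1,C_2$, with probability at least $1-4\delta$, SOLO satisfies*

$$R_T\le C\Big(\sqrt{T\log(2T/\delta)}+T\tau\Big).$$

*If $z^*$ is uniform on $\mathcal Z$ and independent of the offline data, the same holds with $\tau=\varepsilon/\delta$. Here $C,C_1,C_2$ also depend on $C_g$.*

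With one task, the regret is therefore $\tilde O(\sqrt T)$ as soon as $\gamma_N\ge L^{m/(m-1)}T^{(m+2)/4}$. For a random peak, $\gamma_N\ge L^{m/(m-1)}\sqrt T/\delta$ suffices. The target need not be correlated with the auxiliary task.

Part (b) of Theorem 2 also lets us replace the second stage by any BO algorithm.

**Corollary 1.** *On the event of Theorem 2, set $s=(\varepsilon')^{1/(m+2)}$. Run any algorithm on $\mathcal Z$, answering each query $z$ with an evaluation of $f$ at $X\sim\rho$ conditioned on $|\hat h(X)-z|\le s$. For every Lipschitz $g$, the $T$-round transcript is within total variation distance $C\operatorname{Lip}(g)\,s\sqrt T$ of a direct run on $g\circ U$.*

If $g$ is an isotropic GP independent of the offline data, then $g\circ U$ has the same law as $g$. A GP on the learned features is then correctly specified up to this error, which is the property that JUMBO assumes.

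### 3.4 Choice of the Feature Class and the Head

**Infinite classes.** For Matérn $\kappa$, run (1) on a subset of $\mathcal H$ that is a sup-norm net of radius $\zeta=(\delta^2/KN)^{1/\min(\nu,1)}$. We have $\mathbb E(g_k(z)-g_k(z'))^2\le C|z-z'|^{\min(\nu,1)}$. By convexity of the KL divergence and Pinsker's inequality, replacing $h^*$ by its nearest net point changes the law of the data by at most $C\delta$. Theorems 1–3 thus hold with failure probability $C\delta$ and with $|\mathcal H|$ replaced by the size of the net. For a class that is Lipschitz in $p$ bounded parameters, the logarithm of this size is $\tilde O(p)$.

**Linear heads do not suffice.** Let $\chi=\{1,2\}\times\mathcal Z$, with $h(1,z)=z$ and $h(2,z)=Uz$ for an unknown orthogonal $U$. Given $K\le m$ linear heads, some reflection $R$ fixes all their weight vectors. Then $U$ and $RU$ give identical auxiliary functions, so no amount of data separates them. One Matérn head recovers $U$, by Theorem 2.

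## 4 Lower Bounds

**Theorem 4.** *Let $\kappa$ be Matérn with $\nu>1$, let $1\le K<m$, and fix $\Lambda\ge1$. There are constants $B,c,C$ such that, for all large $N$, there are instances satisfying Assumptions 1 and 2 with the following properties.*

*(a) Given $H\ge\log^2N$, there is an instance with $\log|\mathcal H|\le H$ on which every estimator $\tilde h:\chi\to\mathcal Z$ satisfies, for some $h^*\in\mathcal H$ and with probability at least $c$,*

$$\inf_{\operatorname{Lip}(\psi)\le\Lambda}\mathbb E|h^*(X)-\psi(\tilde h(X))|^2\ge c\min\Big\{1,\frac{H}{\gamma_N\log^{m+3}N}\Big\}.$$

*If the estimator returns a member of $\mathcal H$, the infimum may be taken over all measurable $\psi$.*

*(b) There is an instance with $\log|\mathcal H|\le C\gamma_N\log^{m+3}N$ and known target head $g(z)=\langle z,z^*\rangle$ with the following property. For $C\le T\le\gamma_N^{(m-K+2)/m}$, every algorithm satisfies, for some $h^*\in\mathcal H$ and with probability at least $c$,*

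$$R_T\ge c\,T^{(m-K)/(m-K+2)}.$$

Up to logarithms, part (a) matches the Matérn case of Theorem 1 in both $N$ and $\log|\mathcal H|$. It matches Theorem 2(a) up to a further factor $L^{1/(m-1)}$. For one task and $m\ge4$, part (b) rules out $\sqrt T$ regret when the information gain falls a polylogarithmic factor below $\log|\mathcal H|$. This holds even for algorithms that keep retraining the features online.

## 5 Related Work

**Transfer Learning in Bayesian Optimization:** Wang et al. (2018) learn an unrestricted GP prior from a number of tasks that grows with the horizon. Without offline data, one can choose among finitely many priors or input warps (Ziomek et al. 2025; Sandberg and Haghir Chehreghani 2025; Ketabati Augustinsson and Bridges 2026). Those regret bounds are polynomial in the number of candidates. Ours depend on its logarithm, through a term that vanishes as $N$ grows.

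**Representation Learning:** Without diversity, the transfer bound of Maurer et al. (2016) has a term of order $K^{-1/2}$ that does not vanish with $N$. Xu and Tewari (2021) ask how many tasks nonlinear heads require. Their exponential lower bound concerns ReLU heads and a worst-case input distribution, so it does not conflict with our results. Sharp rates are known for shared linear subspaces (Cai et al. 2026). One task is known to suffice for certain linear and quadratic feature maps (Damian et al. 2022; Fu et al. 2025), by arguments that use this algebraic form.

**Deformed Random Fields:** The closest precedent for Theorem 2 is in spatial statistics. Anderes and Stein (2008) estimate a deformation of an isotropic field from one realization. Anderes and Chatterjee (2009) prove consistency up to rigid motion, for smooth planar diffeomorphisms and non-differentiable fields observed without noise on a grid. The idea that one realization carries the geometry comes from this line of work. Its estimators take differences between neighboring inputs. In our setting the inputs have no neighborhoods, the maps need not be continuous or invertible, the observations are noisy, and the bounds hold for finite samples.

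**Deep Kernel Learning (DKL):** Ober et al. (2021) show empirically that the marginal likelihood can overfit a rich feature class. Theorems 1 and 4(a) locate the worst-case threshold for feature recovery at $\log|\mathcal H|\approx\gamma_N$.

## 6 Conclusion

One auxiliary task with a GP head is enough to learn a shared representation and to optimize on it with $\tilde O(\sqrt T)$ regret. Its information gain acts as the sample size for learning the features.

Several gaps remain. We do not know whether the power $m/(m-1)$ is necessary, and we do not claim that $\beta$ or the term $T\tau$ is optimal. The results assume a known kernel and a fixed feature dimension. They concern the exact maximizer of (1), whose computation we do not address.

## Appendix A: Proofs of Theoretical Results

Set $\lambda=1/N$. If a kernel has integral operator $A$, we call $A(A+\lambda)^{-1}$ its *smoother*. We first show that (1) learns the smoother, and then read the features off it.

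### A.1 Theorem 1

The expectation bound in the first lemma is of a type known in ridge regression (Mourtada and Rosasco 2022). The concentration step is the entropy method for self-bounding functions.

**Lemma 1.** *Let $\Phi$ map $\chi$ into a separable Hilbert space, with $\|\Phi\|^2\le2$. Put $\Sigma=\mathbb E\,\Phi(X)\otimes\Phi(X)$ and $\Theta=\Sigma(\Sigma+2\lambda)^{-1}$. For a sample $S$, put*

$$\mathsf R_S=\Big(I+\frac1{2\sigma^2}\sum_{x\in S}\Phi(x)\otimes\Phi(x)\Big)^{-1},\qquad\Theta_S=I-\mathsf R_S.$$

*Let $S$ consist of $n=\lfloor N/2\rfloor$ independent draws. There is $c=c(\sigma)\in(0,1]$ such that, for all $0\preceq M\preceq I$ and $t\in(0,1]$,*

$$\mathbb E\exp(-t\operatorname{tr}M\Theta_S)\le\exp(-ct\operatorname{tr}M\Theta).$$

*Proof.* Let $Fu=(\langle\Phi(x_i),u\rangle)_{i\le n}$. Then $\Theta_S=F^*(FF^*+2\sigma^2)^{-1}F$, so

$$\langle u,\Theta_Su\rangle=\max_{w\in\mathbb R^n}\ \big\{2\langle Fu,w\rangle-\|F^*w\|^2-2\sigma^2|w|^2\big\}.$$

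Take $w=Fb/n$, where $b=(\Sigma+\lambda')^{-1}u$ and $\lambda'=(2+2\sigma^2)/n$. The expectation is at least

$$2\langle u,\Sigma b\rangle-\|\Sigma b\|^2-\lambda'\langle b,\Sigma b\rangle=\langle u,\Sigma(\Sigma+\lambda')^{-1}u\rangle.$$

Since $\lambda'\le6(1+\sigma^2)\lambda$, we get $\mathbb E\Theta_S\succeq\Theta/(3+3\sigma^2)$.

Let $Z=\operatorname{tr}M\Theta_S$, and let $Z_i$ be its value with $x_i$ removed. With $v_i=\Phi(x_i)/\sqrt{2\sigma^2}$, the Sherman–Morrison formula gives

$$\mathsf R_{S\setminus i}-\mathsf R_S=\big(1+\langle v_i,\mathsf R_{S\setminus i}v_i\rangle\big)\,\mathsf R_Sv_i\otimes\mathsf R_Sv_i.$$

This operator is positive, has rank one and has norm at most 1. Hence $0\le Z-Z_i\le1$. With $a=1+\sigma^{-2}$, we also have

$$\sum_i(Z-Z_i)\le a\operatorname{tr}M(\mathsf R_S-\mathsf R_S^2)\le aZ.$$

The modified logarithmic Sobolev inequality (Boucheron et al. 2013, Theorem 6.6) states that

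$$\operatorname{Ent}(e^{-tZ})\le\sum_i\mathbb E\big[e^{-tZ}\varphi(t(Z-Z_i))\big],\qquad\varphi(x)=e^x-x-1.$$

Since $\varphi(x)\le x^2$ on $[0,1]$, the function $\Gamma(t)=-\log\mathbb Ee^{-tZ}$ satisfies $\Gamma-t\Gamma'\le at^2\Gamma'$. So $\Gamma(t)(1+at)/t$ is nondecreasing on $(0,1]$. Its limit at 0 is $\mathbb EZ$, and therefore $\Gamma(t)\ge t\,\mathbb EZ/(1+a)$. ∎

**Lemma 2.** *Let $h,h':\chi\to\mathcal Z$ be measurable, and let $\rho'\le B\rho$ be a probability measure. Let $P,Q$ be the smoothers of $\kappa_h,\kappa_{h'}$ on $L^2(\rho')$. Integrating over the labels and the $\rho$-distributed inputs of one dataset,*

$$\int\sqrt{p_hp_{h'}}\le\exp\big(-c\|P-Q\|_{\rm HS}^2\big),\qquad c=c(\sigma,B).$$

*Proof.* Let $\Phi$ be the concatenation of Hilbert-space feature maps of $\kappa_h$ and $\kappa_{h'}$, and let $\Xi=\operatorname{diag}(I,-I)$. For positive operators, $\operatorname{tr}(\Xi M\Xi M')$ is nondecreasing in each of $M$ and $M'$.

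Fix the inputs $S$, and define $F$ as in Lemma 1. The two label covariances $Y_0,Y_1$ satisfy $Y_0-Y_1=F\Xi F^*$ and $Y_0+Y_1=FF^*+2\sigma^2$. Put

$$\mathcal E=(Y_0+Y_1)^{-1/2}(Y_0-Y_1)(Y_0+Y_1)^{-1/2}.$$

The integral over the labels equals

$$\det(I-\mathcal E^2)^{1/4}\le\exp\big(-\tfrac14\operatorname{tr}\mathcal E^2\big)=\exp\big(-\tfrac14\operatorname{tr}\Xi\Theta_S\Xi\Theta_S\big).$$

Take disjoint subsamples $S_1,S_2$ of size $\lfloor N/2\rfloor$. The last trace is at least $\operatorname{tr}\Xi\Theta_{S_1}\Xi\Theta_{S_2}$. Applying Lemma 1 to $S_2$ and then to $S_1$ bounds the full integral by $\exp(-c\operatorname{tr}\Xi\Theta\Xi\Theta)$.

Let $\Theta'$ be the analogue of $\Theta$ under $\rho'$. Operator monotonicity gives $\Theta'\preceq B\Theta$. Now redefine $Y_i=A_i+\lambda$, where $A_0,A_1$ are the two integral operators on $L^2(\rho')$, and define $\mathcal E$ by the same formula. The same algebra gives $\operatorname{tr}\Xi\Theta'\Xi\Theta'=\|\mathcal E\|_{\rm HS}^2$.

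With $W=2(I-\mathcal E^2)^{-1/2}(Y_0+Y_1)^{-1/2}$, we have

$$Y_0^{-1}+Y_1^{-1}=W^*W,\qquad Y_1^{-1}-Y_0^{-1}=W^*\mathcal EW.$$

Thus $\|W\|^2\le2/\lambda$. Since $P-Q=\lambda(Y_1^{-1}-Y_0^{-1})$, we get $\|P-Q\|_{\rm HS}\le2\|\mathcal E\|_{\rm HS}$. ∎

**Reduction to uniform features.** Let $q^*$ be the density of $h^*(X)$, and set $d\rho'=d\rho/(q^*\circ h^*)$. Then $\rho/B\le\rho'\le B\rho$, and $h^*(X)$ is uniform under $\rho'$.

We use the likelihood argument of Barron and Cover (1991). By Markov's inequality, a fixed $h$ scores at least as high as $h^*$ in (1) with probability at most $(\int\sqrt{p_{h^*}p_h})^K$. Lemma 2 and a union bound show that, with probability at least $1-\delta$,

$$\|P-Q\|_{\rm HS}^2=\mathbb E\|P_X-Q_X\|^2\le CL.\tag{2}$$

Here $P,Q$ are the smoothers of $h^*,\hat h$ on $L^2(\rho')$, and $P_x,Q_x$ are the columns of their integral kernels. From (2) to the end of A.2, we work on this event and take expectations under $\rho'$. Returning to $\rho$ costs a factor $B$.

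Let $G=\mathcal K(\mathcal K+\lambda)^{-1}$, with eigenvalues $\pi_\ell=\mu_\ell/(\mu_\ell+\lambda)$ and columns $u_z=G(z,\cdot)$. Since $h^*(X)$ is uniform,

$$P_x=u_{h^*(x)}\circ h^*,\qquad\|P_x-P_{x'}\|=\|u_{h^*(x)}-u_{h^*(x')}\|.\tag{3}$$

**Proof for Theorem 1.** Let $Z$ be the reproducing kernel of the polynomials of degree less than $\ell_N$ in $L^2(\omega)$. Let $n\asymp\ell_N^m$ be their dimension, so that $Z(z,z)=\|Z(z,\cdot)\|^2=n$. For $z\ne z'$, define

$$\varphi(y)=Z(z,y)\,\frac{\langle y-z',z-z'\rangle}{|z-z'|},\qquad\varphi_0=\varphi-\int\varphi\,d\omega.$$

Then $\varphi(z)-\varphi(z')=n|z-z'|$ and $\|\varphi_0\|\le2\sqrt n$. The function $\varphi_0$ involves only the degrees $1,\dots,\ell_N$, on which $\pi_\ell\ge1/2$. Hence

$$n|z-z'|=\langle u_z-u_{z'},G^{-1}\varphi_0\rangle\le4\sqrt n\,\|u_z-u_{z'}\|.$$

Let $X,X'$ be conditionally independent copies given $\hat h(X)$. The column $Q_x$ depends on $x$ only through $\hat h(x)$, so $Q_X=Q_{X'}$. By (2) and (3),

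$$\mathbb E|h^*(X)-h^*(X')|^2\le\frac{16}n\,\mathbb E\|P_X-P_{X'}\|^2\le\frac{CL}n.$$

Take $\psi(z)=\mathbb E[h^*(X)\mid\hat h(X)=z]$. For a Matérn kernel and large $N$, we can take $\ell_N^m\asymp\gamma_N$. For the remaining bounded range of $N$, the same argument with degree 1 applies, since $\pi_1\ge c$. ∎

### A.2 Theorem 2

Write $\gamma=\gamma_N$ and $r=\gamma^{-1/m}$. Then $\lambda=r^{2\nu+m}$,

$$\pi_\ell\asymp\min\{1,(r(1+\ell))^{-2\nu-m}\},\qquad\operatorname{tr}G\le C\gamma.$$

Define $D(\theta)=\gamma^{-1/2}\|u_z-u_{z'}\|$, where $d(z,z')=\theta$.

**Lemma 3.** *$D(\theta)\le C\theta/r$ for all $\theta$. There is $c_0>0$ such that $D'\ge c/r$ on $(0,c_0r]$ and $D\ge c$ on $[c_0r,\pi]$.*

*Proof.* The normalized zonal harmonic of degree $\ell$ has the form $\sum_{k\le\ell}w_{\ell k}\cos k\theta$, with nonnegative weights that sum to 1 (Szegő 1975, Eq. 4.9.19). Its eigenvalue equation at $\theta=0$ gives $\sum_kw_{\ell k}k^2=\ell(\ell+m-1)/m$. By the addition formula,

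$$(D^2)''(\theta)=\frac2\gamma\sum_\ell n_\ell\pi_\ell^2\sum_{k\le\ell}w_{\ell k}k^2\cos k\theta.$$

The sum of the absolute values is $O(r^{-2})$. Since $D^2$ and its derivative vanish at 0, the first claim follows.

Let $M\ge1$ and $\theta\le r/M$. The degrees $\ell\le M/r$ have $\cos k\theta\ge1/2$ and contribute at least $cr^{-2}$. The other degrees contribute at most $CM^{2-m-4\nu}r^{-2}$ in absolute value. Choose $M$ large and $c_0=1/M$. On $(0,c_0r]$ we then have $(D^2)'\asymp\theta/r^2$ and $D\asymp\theta/r$, so $D'\asymp1/r$.

For $d(z,z')\ge c_0r$, take a rescaled smooth bump $\varphi$ with $\varphi(z)=1$, supported in the open cap of radius $c_0r$ about $z$. Its Sobolev norms satisfy $\|\varphi\|_{H^t}\le C_tr^{m/2-t}$. Hence

$$\|G^{-1}\varphi\|\le\|\varphi\|+C\lambda\|\varphi\|_{H^{2\nu+m}}\le C\gamma^{-1/2}.$$

Now $1=\langle u_z-u_{z'},G^{-1}\varphi\rangle$ gives $D\ge c$. ∎

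Write $d^*(x,x')=d(h^*(x),h^*(x'))$ and $\hat d(x,x')=d(\hat h(x),\hat h(x'))$. Under $\rho'$, the density $q$ of $\hat h(X)$ lies in $[B^{-2},B^2]$.

The next lemma passes from local to global bounds. It adapts the classical pointwise estimates for Sobolev functions (see Hajłasz 1996) to allow an exceptional set.

**Lemma 4.** *Fix $c_1\in(0,1]$. Let $\Lambda\ge0$ and $b=r\alpha+\pi\mathbb 1_{\mathcal B}$, where $\alpha\ge0$ is a function and $\mathcal B\subset\chi$. Suppose that*

$$d^*(x,x')\le\Lambda\hat d(x,x')+b(x)+b(x')\quad\text{whenever }\hat d(x,x')\le c_1r.$$

*Then there is $e:\chi\to[0,\pi]$ such that, for all $x$ and all $s\in(0,\pi]$,*

$$\mathbb E\big[(d^*(x,X')-\Lambda\hat d(x,X'))_+\ \big|\ \hat d(x,X')\le s\big]\le e(x),\tag{4}$$

*and, with $C$ also depending on $c_1$,*

$$\mathbb Ee^2\le C\Big(\mathbb E\alpha^2+\rho'(\mathcal B)+(\rho'(\mathcal B)/r)^{m/(m-1)}\Big).$$

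*Proof.* A bar denotes conditional expectation given $\hat h(X)$, viewed as a function on $\mathcal Z$. Fix $x$, and put $z=\hat h(x)$ and $n=\lceil s/(c_1r)\rceil$. Draw $X'$ as in (4).

Let $Z_j$ be the point at fraction $j/n$ of the geodesic from $z$ to $\hat h(X')$. Set $X_0=x$ and $X_n=X'$. For $0<j<n$, draw $X_j$ from $\rho'$ conditioned on $\hat h(X_j)=Z_j$. Summing the hypothesis along this chain bounds the left side of (4) by

$$b(x)+2\sum_{j=1}^n\mathbb E\,\bar b(Z_j).$$

We have $\sin t\theta\ge t\sin\theta$ for $t\in[0,1]$ and $\theta\in[0,\pi]$. In polar coordinates, this shows that $Z_j$ has density at most $C(js/n)^{-m}$, supported in the cap of radius $js/n$ about $z$.

If $n=1$, the sum is at most $C\mathcal M\bar b(z)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. If $n\ge2$, then $s/n\asymp r$. Summing the densities then bounds the sum by $Cr^{-1}\mathcal I\bar b(z)$, where

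$$\mathcal I\varphi(z)=\int d(z,y)^{1-m}\varphi(y)\,d\omega(y).$$

So (4) holds with

$$e=\min\Big\{\pi,\ b+C\big(\mathcal M\bar b+\mathcal I\bar\alpha+r^{-1}\mathcal I\overline{\mathbb 1_{\mathcal B}}\big)\circ\hat h\Big\}.$$

Both $\mathcal M$ and $\mathcal I$ are bounded on $L^2(\omega)$. This handles every term except the last.

For the last term, let $\varphi\ge0$ and $E_t=\{\mathcal I\varphi>t\}$. For each $y$, we have $\int_{E_t}d(z,y)^{1-m}d\omega(z)\le C\omega(E_t)^{1/m}$. Hence $t\,\omega(E_t)\le C\|\varphi\|_1\omega(E_t)^{1/m}$. Since $m/(m-1)<2$,

$$\int\min\{1,\mathcal I\varphi\}^2d\omega=\int_0^12t\,\omega(E_t)\,dt\le C\|\varphi\|_1^{m/(m-1)}.$$

Apply this to $\varphi=r^{-1}\overline{\mathbb 1_{\mathcal B}}$. ∎

We now describe $Q$. Treat $q$ and $V=1-q$ as multiplication operators on $L^2(\omega)$. Let $J\varphi=\varphi\circ\hat h$, so that $J^*J=q$, and let $G_q=(\lambda\mathcal K^{-1}+q)^{-1}$. Then $Q=JG_qJ^*$ and $B^{-2}G\preceq G_q\preceq B^2G$. The resolvent identity gives

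$$G_q=WG,\qquad W=I+G_qV,\qquad\|W\|\le C,\qquad Q_x=JWu_{\hat h(x)}.\tag{5}$$

The next lemma says that $q$ is close to uniform in a weak sense. It uses the optimality of the uniform design, in the spirit of Kiefer and Wolfowitz (1960).

**Lemma 5.** *If $\varepsilon\le1$, then $\operatorname{tr}(GVGV)\le C\gamma\varepsilon^{4\beta}$.*

*Proof.* The kernels of $G$ and $G^2$ have constant diagonals, and $\int V\,d\omega=0$. So $\operatorname{tr}GV=\operatorname{tr}G^2V=0$. Also $\operatorname{tr}Q=\operatorname{tr}G_q-\operatorname{tr}G_qV$. Substitute $G_q=G+GVG+GVG_qVG$ in the first term and $G_q=G+GVG_q$ in the second. This yields

$$\operatorname{tr}P-\operatorname{tr}Q=\operatorname{tr}\big((G-G^2)VG_qV\big)\ge B^{-2}\operatorname{tr}\big((G-G^2)VGV\big).$$

For $M\ge1$, let $\Pi$ project onto the functions $\varphi\circ h^*$ with $\varphi$ of degree at most $M/r$. Its rank is at most $CM^m\gamma$. By $Q\succeq0$, the Cauchy–Schwarz inequality and (2),

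$$\operatorname{tr}P-\operatorname{tr}Q\le\operatorname{tr}\Pi(P-Q)+\operatorname{tr}(I-\Pi)P\le C\gamma\big(M^{m/2}\varepsilon^{1/2}+M^{-2\nu}\big).$$

Taking $M=\varepsilon^{-1/(m+4\nu)}$ bounds this by $C\gamma\eta$, where $\eta=\varepsilon^{2\nu/(m+4\nu)}$.

Let $t\le1$. The degrees with $1+\ell\ge t/r$ have $1-\pi_\ell\ge ct^{2\nu+m}$, and the other degrees have total dimension at most $Ct^m\gamma$. Since $0\preceq VGV\preceq CI$,

$$\operatorname{tr}(GVGV)\le C\gamma\,(t^{-2\nu-m}\eta+t^m).$$

Take $t=\eta^{1/(2\nu+2m)}$. ∎

**Proof for Theorem 2.** We may assume $\varepsilon\le1$. Let $a(x)=\gamma^{-1/2}\|P_x-Q_x\|$, so that $\mathbb Ea^2\le CL/\gamma$. By (3),

$$D(d^*(x,x'))\le\gamma^{-1/2}\|Q_x-Q_{x'}\|+a(x)+a(x').\tag{6}$$

By (5), the first term on the right is at most $CD(\hat d(x,x'))$.

Choose a small constant $c_1\le c_0$ and let $\mathcal B=\{a>c_1\}$, so that $\rho'(\mathcal B)\le CLr^m$. Call $x,x'$ a *close pair* if both lie outside $\mathcal B$ and $\hat d(x,x')\le c_1r$. For a close pair, the right side of (6) is at most $Cc_1$. If $c_1$ is small enough, Lemma 3 then forces $d^*(x,x')<c_0r$.

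*Part (a).* For close pairs, (6) and Lemma 3 give $d^*\le C\hat d+Cr(a(x)+a(x'))$. Pairs that meet $\mathcal B$ have $d^*\le\pi$. So Lemma 4 applies with $\Lambda=C$ and $\alpha=Ca$. It gives

$$\mathbb Ee^2\le C\big(Lr^m+(Lr^{m-1})^{m/(m-1)}\big)=C\varepsilon.$$

Take any $x,x'$ and any $s\in(0,\pi]$ with $s\ge\hat d(x,x')$. Draw $X'$ conditioned on $\hat d(x,X')\le s$. This cap lies inside the cap of radius $\min(2s,\pi)$ about $\hat h(x')$, which has comparable mass. Apply (4) at both $x$ and $x'$, use the triangle inequality through $X'$, and let $s$ decrease to $\hat d(x,x')$. We obtain

$$d^*(x,x')\le C_3\big(\hat d(x,x')+e(x)+e(x')\big).$$

Define $\psi$ coordinatewise by the McShane-type formula

$$\psi_i(z)=\inf_{x'}\big\{h_i^*(x')+C_3d(z,\hat h(x'))+C_3e(x')\big\}.$$

Then $\psi$ is $C$-Lipschitz, and $|\psi_i(\hat h(x))-h_i^*(x)|\le C_3e(x)$. This proves (a).

*Part (b).* We first improve $\Lambda$ to 1. Let $v(z)=\gamma^{-1/2}\|G^{1/2}Vu_z\|$. Then $v\le C$, and Lemma 5 gives $\int v^2d\omega\le C\varepsilon^{4\beta}$.

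Put $z=\hat h(x)$, $z'=\hat h(x')$ and $u=u_z-u_{z'}$. Since $\|G^{-1/2}u_z\|^2=\operatorname{tr}G\le C\gamma$,

$$\|Ju\|^2=\|u\|^2-\langle G^{-1/2}u,G^{1/2}Vu\rangle\le\|u\|^2+C\gamma\,(v(z)+v(z')).$$

Also $\|J(W-I)u\|=\|JWGVu\|\le C\sqrt\gamma\,(v(z)+v(z'))$. Therefore

$$\gamma^{-1/2}\|Q_x-Q_{x'}\|\le D(\hat d(x,x'))+C\sqrt{v(z)}+C\sqrt{v(z')}.$$

Insert this into (6). For close pairs, both distances lie in the interval where $D'\ge c/r$. So Lemma 4 applies with $\Lambda=1$, the same $\mathcal B$, and $\alpha=C(a+\sqrt{v\circ\hat h})$. The resulting $e$ has $\mathbb Ee^2\le C\varepsilon^{2\beta}$. If $B=1$, then $v=0$ and $\mathbb Ee^2\le C\varepsilon$.

Let $\xi(x,x')=\langle h^*(x),h^*(x')\rangle-\langle\hat h(x),\hat h(x')\rangle$ and $\bar z=\mathbb E\hat h(X)$. The negative part of $\xi$ is at most $(d^*-\hat d)_+$. Moreover $\mathbb E\xi(x,X')=-\langle\hat h(x),\bar z\rangle$. Using (4) with $s=\pi$, we obtain

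$$|\bar z|^2\le\mathbb Ee,\qquad\mathbb E|\xi(x,X')|\le|\bar z|+2e(x).$$

If $B=1$, then $\bar z=0$.

Set $M=(m+1)\,\mathbb E[h^*(X)\hat h(X)^\top]$. Since $h^*(X)$ is uniform,

$$h^*(x)-M\hat h(x)=(m+1)\,\mathbb E[\xi(x,X')h^*(X')].$$

In both cases it follows that $\mathbb E|h^*-M\hat h|^2\le C\varepsilon'$.

Finally, $|h^*|=1$, $\|M\|\le m+1$ and $q\ge B^{-2}$ imply

$$\int\big(z^\top(M^\top M-I)z\big)^2d\omega(z)\le C\varepsilon'.$$

The left side is a squared norm of the symmetric matrix $M^\top M-I$. So an orthogonal polar factor $U$ of $M$ satisfies $\|M-U\|\le\|M^\top M-I\|\le C\sqrt{\varepsilon'}$. ∎

### A.3 Theorem 3 and Corollary 1

The elimination argument follows the usual analysis of hierarchical bandits (Bubeck et al. 2011).

**Proof for Theorem 3.** We may assume $\tau\le1$ and $\iota\le T$, since otherwise the bound is trivial. Work on the event of Theorem 2, and let $\Delta(x)=|h^*(x)-\psi(\hat h(x))|$.

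We claim that there is a point $x^*$ with three properties:

1. $|h^*(x^*)-z^*|^2\le\tau$.
2. $\Delta(x^*)^2\le C\tau$.
3. Whenever $4^{-j}\ge\tau$, the level-$j$ cell $S_j$ containing $\hat h(x^*)$ satisfies $\mathbb E[\Delta^2\mid\hat h\in S_j]\le C\tau$.

Suppose first that $\tau=\varepsilon^{2/(m+2)}$. The set in property 1 and all the relevant cells have mass at least $c\tau^{m/2}$. The average of $\Delta^2$ over each of them is therefore at most $C\varepsilon\tau^{-m/2}=C\tau$, which proves the claim.

For a uniform independent $z^*$, draw $x^*$ from $\rho$ conditioned on $h^*=z^*$. Given the offline data, the law of $x^*$ is at most $B\rho$. Markov's inequality and Doob's maximal inequality give properties 2 and 3 for $\tau=\varepsilon/\delta$, with probability at least $1-\delta$.

Let $\operatorname{gap}(S)=g(z^*)-\mathbb E[f(X)\mid\hat h(X)\in S]$. For $\hat h(x)\in S_j$,

$$|h^*(x)-z^*|\le\Delta(x)+C2^{-j}+\Delta(x^*)+\sqrt\tau.$$

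Hence $\operatorname{gap}(S_j)\le C_44^{-j}$. Set $C_2=C_4+2$.

The observations from a cell are sub-Gaussian, and there are $O(T^{m/4})$ cells at the levels used. For large $C_1$, with probability at least $1-\delta$, every average in every phase $j$ is accurate to $4^{-j}$. Then $S_j$ is always kept, and every kept cell has gap at most $(2C_4+4)4^{-j}$.

By Markov's inequality, half the mass of each kept cell lies in the set $\{|h^*-z^*|\le C2^{-j}\}$, which has mass $O(2^{-jm})$. So $O(1)$ cells are kept in each phase. A child has a constant fraction of its parent's mass, so all active cells have gap $O(4^{-j})$.

If $j_1$ is the last level allowed in step 2, the gaps of all queried cells sum to at most

$$C\iota\sum_{j\le j_1}4^j+CT4^{-j_1}\le C(\sqrt{T\iota}+T\tau).$$

The instantaneous regrets lie in $[0,4C_g]$ and have these gaps as conditional means. By the multiplicative Chernoff bound for martingales, with probability at least $1-\delta$, $R_T$ is at most twice their sum plus $C\log(1/\delta)$. ∎

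**Proof for Corollary 1.** We have $\mathbb E|h^*(X)-Uz|^2\le Cs^2$ under the stated conditioning. For $s\le1$ this holds because the conditioning event has mass at least $cs^m$ and $\varepsilon'/s^m=s^2$. For $s>1$ it is trivial. By convexity, one answer is within KL divergence $C\operatorname{Lip}(g)^2s^2$ of $\mathcal N(g(Uz),\sigma^2)$. The chain rule and Pinsker's inequality finish the proof. ∎

### A.4 Theorem 4

We build inputs from small patches whose features can slide along the level sets of the auxiliary heads without being noticed. Identify part of $\mathcal Z$ with $[-10,10]^m$ through a fixed smooth chart, and let $z^*$ be the origin. Let $k\ge1$ be the largest integer strictly below $\nu$. Set

$$r=\gamma_N^{-1/m},\qquad w=r/\log N,\qquad p=w^m/\log^2N.$$

**Regularity of the heads.** The part of a head with degrees in $[2^{j-1},2^j)$ has pointwise variance $O(4^{-j\nu})$. A net argument, Bernstein's inequality for spherical polynomials and the Borel–Cantelli lemma bound its $i$th derivatives by $O(\sqrt j\,2^{j(i-\nu)})$ almost surely. Summing over $j$, each head is $C^k$, and its $k$th derivatives have modulus of continuity $O(t^{\nu-k}\log^2(1/t))$. Since all $\mu_\ell>0$, its law has full support in $C^1$.

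Consequently, there is an event $\mathcal G$ of positive probability, not depending on $N$, on which these bounds hold with fixed constants and the map

$$F(z)=(g_1(z),\dots,g_K(z),z_{K+1},\dots,z_m)$$

is within a small constant of the identity in $C^1$. We condition on heads in $\mathcal G$ and reveal them to the learner.

For $v\in\{0\}^K\times[4,5]^{m-K}$, define $F_v=F^{-1}(F(\cdot)+v)$ on $[-2,2]^m$. This map preserves every head and shifts the last $m-K$ coordinates by exactly $v$. It inherits the regularity of $F$, and its derivative is close to $I$.

**The instances.** Consider two sets of polynomial maps $\phi:\mathbb R^m\to\mathbb R^m$ of degree at most $k$.

- $\mathcal P_0$: $\phi(0)\in[-1,1]^m$, $\|\nabla\phi(0)-I\|\le1/4$, and the higher coefficients lie in $[-1,1]$.
- $\mathcal P_1$: $\phi(0)\in[-2,2]^K\times[3,6]^{m-K}$, $\|\nabla\phi(0)-I\|\le1/2$, and the higher coefficients lie in $[-C_5,C_5]$.

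Let $\mathcal T_v\phi$ be the degree-$k$ Taylor polynomial of $F_v\circ\phi$ at 0. Choose $C_5$ so that $\mathcal T_v\mathcal P_0\subset\mathcal P_1$ for all $v$ and all heads in $\mathcal G$.

Let $\chi$ be the disjoint union of a background $\chi_0\subset\mathcal Z$ and $n\le1/(2p)$ patches, each a copy of $[0,w]^m$. The measure $\rho$ is uniform on each piece and gives each patch mass $p$. The feature map is the identity on $\chi_0$ and is $\phi_j$ on patch $j$. We draw the $\phi_j$ independently and uniformly from $\mathcal P_0\cup\mathcal P_1$.

- For part (a), take $\chi_0=\mathcal Z$ and $n=\lfloor\min\{cH/\log N,\ 1/(2p)\}\rfloor$.
- For part (b), take $\chi_0=\mathcal Z\setminus[-\frac12,\frac12]^m$ and $n=\lfloor1/(2p)\rfloor$.

For large $N$, each $\phi_j$ is uniformly bi-Lipschitz on its patch. It contributes a feature density of order $\log^{-2}N$ on its image. Divide the chart into cubes of side $cw$. A patch image meets a given cube with probability $O(w^m)$. It covers a given cube that meets $[-\frac12,\frac12]^m$ with probability $\Omega(w^m)$. Chernoff bounds and a union bound show that Assumption 2 holds for a constant $B$, with probability $1-o(1)$.

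Round the coefficients to multiples of $N^{-3}$, and let $\mathcal H$ consist of the rounded maps that satisfy Assumption 2. The preceding argument also applies after rounding, and $\log|\mathcal H|\le Cn\log N$.

In part (b) we have $T\le N$. Rounding therefore changes the law of all observations by $o(1)$, the regret by $o(1)$, and root mean squared errors by $O(N^{-3})$. So it suffices to prove both bounds with constant probability under the unrounded prior. We also condition on the offline inputs. With probability $1-o(1)$, each patch contains at most $2KNp$ of them.

**Lemma 6.** *Let $p_\phi$ be the density of the offline labels on a patch with parameter $\phi$. The map $\mathcal T_v$ is injective on $\mathcal P_0$ and changes Lebesgue measure by a factor between two positive constants. For $\phi\in\mathcal P_0$ and $y\sim p_\phi$,*

$$\Pr\big[p_\phi(y)>2p_{\mathcal T_v\phi}(y)\big]\le e^{-c\log^3N}.$$

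*Proof.* The constant coefficient is mapped by $F_v$. Every other vector coefficient is multiplied by $\nabla F_v(\phi(0))$ and then shifted by a function of coefficients of lower degree. This triangular form gives injectivity, and Fubini's theorem gives the claim on measure.

On $[0,w]^m$, Taylor's theorem gives $|F_v\circ\phi-\mathcal T_v\phi|\le Cw^\nu\log^2N$. The heads are Lipschitz and are preserved by $F_v$. So the mean vectors of the labels under $\phi$ and $\mathcal T_v\phi$ have squared distance at most

$$CNp\,w^{2\nu}\log^4N=C(\log N)^{2-m-2\nu}\le C\log^{-3}N.$$

The log-likelihood ratio is therefore Gaussian, with mean and variance $O(\log^{-3}N)$. ∎

**Proof for Theorem 4(a).** For one patch, let $M_i(y)=\int_{\mathcal P_i}p_\phi(y)\,d\phi$, where $d\phi$ is the prior. Fix any $v$. By Lemma 6,

$$\int\min(M_0,M_1)\,dy\ge c\int_{\mathcal P_0}\int\min(p_\phi,p_{\mathcal T_v\phi})\,dy\,d\phi\ge c_2>0.$$

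Consider any rule that guesses, for every $j$, which set $\mathcal P_i$ contains $\phi_j$. Given all the data, the patches are independent. Guess $j$ is wrong with conditional probability at least $\min(M_0,M_1)/(M_0+M_1)$, evaluated at the labels of patch $j$. These labels are independent across patches. Hence the number $E$ of errors satisfies $\mathbb Ee^{-E}\le e^{-c_2n/2}$, and

$$\Pr[E\le c_2n/4]\le e^{-c_2n/4}.$$

The images of the two kinds of patch lie in two fixed regions at some distance $d_0>0$. We may assume that $\psi$ takes values in the unit ball. Such $\Lambda$-Lipschitz maps have a sup-norm $d_0/4$-net of constant size.

Each net element $\psi_0$ defines a rule: guess the region that is closer to $\psi_0\circ\tilde h$ in root mean square over the patch. A wrong guess means that the root mean squared error on that patch is at least $d_0/2$. Since $n\to\infty$, with probability $1-o(1)$ all these rules make at least $c_2n/4$ errors. Then every $\Lambda$-Lipschitz $\psi$ has squared error at least $cnp$, which is the stated bound.

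Finally, suppose that $\tilde h\in\mathcal H$ and that a measurable $\psi$ has squared error $\eta$. Both $h^*$ and $\tilde h$ are the identity on the background, so $\int|\psi(z)-z|^2d\omega\le2\eta$. Assumption 2 for $\tilde h$ then gives $\mathbb E|h^*-\tilde h|^2\le C\eta$. The bound already proved applies to the identity decoder, so it also bounds $\eta$. ∎

**Proof for Theorem 4(b).** We reduce to an infinite-armed bandit argument (Wang et al. 2008). Let $t=T^{-1/(m-K+2)}$, so that $t\ge r$. Put

$$\mathcal S=\{\phi\in\mathcal P_0:\ \|\phi(0)\|_\infty\le t\}.$$

Let $\mathcal V$ be a grid of shifts $v$ with spacing $3t$. Then $|\mathcal V|\asymp t^{-(m-K)}$, and the sets $\mathcal T_v\mathcal S$ for $v\in\mathcal V$ are disjoint.

Call a patch *masked* if $\phi\in\mathcal P_0$ and its labels satisfy $p_\phi(y)\le2p_{\mathcal T_v\phi}(y)$ for all $v\in\mathcal V$. By Lemma 6, with probability $1-o(1)$ every patch in $\mathcal P_0$ is masked. For every $y$,

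$$\int_{\mathcal S}\mathbb 1_{\rm masked}\,p_\phi(y)\,d\phi\le\frac2{|\mathcal V|}\sum_{v\in\mathcal V}\int_{\mathcal S}p_{\mathcal T_v\phi}(y)\,d\phi\le\frac{C}{|\mathcal V|}M_1(y).$$

Using a single $v$ gives $\int_{\mathcal P_0}\mathbb 1_{\rm masked}\,p_\phi(y)\,d\phi\le CM_1(y)$ in the same way. So, whatever its labels, a patch is masked with posterior probability at most $1-c$. It is both masked and in $\mathcal S$ with posterior probability at most $C/|\mathcal V|$.

Reveal $\phi_j$ when the algorithm first queries patch $j$. The posteriors of unopened patches do not change. Consider the first $n_0=\lfloor c'|\mathcal V|\rfloor\le n$ patches opened, where $c'$ is small. If necessary, open further patches after round $T$. By a union bound and Azuma's inequality, for large $T$ the following holds with probability at least $1/2$: none of these patches is in $\mathcal S$, and at least $cn_0$ of them are in $\mathcal P_1$.

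On this event, an algorithm that opens $n_0$ patches within $T$ rounds has regret at least $cn_0$. An algorithm that opens fewer only queries features at chart distance at least $t/2$ from $z^*$, because $w=o(t)$. It therefore has regret at least $cTt^2$. Both quantities are of order $T^{(m-K)/(m-K+2)}$. ∎
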